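# Minimax Learning Curves for In-context vs. In-weight Learning in Noise-Free Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on a single classification task can answer a query from its weights, or by matching it to a labelled example in its context. We determine the best worst-case error of both strategies after $N$ training prompts of fixed length, with no limit on computation. We assume that labels are noise-free and that class frequencies are bounded by a Zipf law with exponent $\beta\ge1$. The true labelling may come from any family that is closed under renaming labels and whose individual classes form a set system of finite VC dimension.

The in-context learning curve is governed by one combinatorial function $K(m)$, the $m$-th root of the largest number of ways in which the family can pair $m$ queries with $m$ examples. For test contexts that contain the query's class, and whose length $L\ge2$ is at most a constant fraction of $N$, the minimax error is
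$$\frac1N\max_{m\le N^{1/\beta}}\min\{m,\;L\,m^{1-\beta}K(m)\},$$
up to polylogarithmic factors and an additive $L^{1/\beta}/N$. For fixed $L$ and $K(m)=m^{\lambda+o(1)}$ with $\lambda>0$, the in-context exponent is $\min\{1,\,2-(1+\lambda)/\beta\}$, while the in-weight exponent is $1-1/\beta$. We also give a family on which, for $\beta>1$ and $L=2$, switching between an in-weight predictor and an induction head of bounded VC dimension is polynomially suboptimal.

## 1 Introduction

Language models can use labelled examples in a prompt to answer a new query (Brown et al., 2020). This ability, in-context learning (ICL), can appear even when all training data come from one fixed task, so that in-weight learning (IWL) is also available.

S. Chan et al. (2022) and Reddy (2024) found that ICL is promoted by relevant contexts and by a long tail of rare classes. Singh et al. (2023) found that it can fade with further training. B. Chan, Chen, György and Schuurmans (2025) explained these observations with a gate that selects the more accurate of an in-weight (IW) and an in-context (IC) predictor. They concluded that the deciding factor is the learnability of the data.

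That conclusion calls for a comparison of two learning curves. Their analysis supplies the curve of a tabular IW predictor, and explicitly leaves out the cost of learning the IC predictor. This cost can be substantial. Before a model can copy a label, it must know which context example belongs with the query, and it must know this for classes absent from its training set. We ask how quickly any learner can acquire this skill from a single task.

**Contributions.** We use the prompt distribution of B. Chan et al. (2025), with noise-free labels and class frequencies bounded by a Zipf law. The labelling belongs to a known family that is closed under renaming labels and whose classes have finite VC dimension.

Theorem 1 gives the minimax IC error on relevant contexts for every such family. It holds at every sample size $N$ and test context length $2\le L\le cN$, up to polylogarithmic factors and an additive $L^{1/\beta}/N$. It has three consequences.

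1. The IC exponent depends jointly on the class frequencies and on a count $K(m)$ of admissible pairings. If $K(m)=m^{\lambda+o(1)}$ with $\lambda>0$ and $L$ is fixed, the exponent reaches $1$ exactly when $\beta\ge1+\lambda$. Every $\lambda\in(0,1]$ occurs.
2. Under the same growth condition, the IC exponent falls to the IW exponent when test contexts reach length $N^{1-\lambda/\beta}$.
3. Our learner uses its IW predictor to discount familiar distractors. For $\beta>1$ and $L=2$, we exhibit a family on which this beats, by a power of $N$, every gate between an IW predictor and an induction head of bounded VC dimension.

The results are statistical. The learner is not computationally efficient, and we make no claim that gradient-trained transformers attain its error.

**Additional related work.** Nguyen and Reddy (2025), Singh et al. (2025), Gibson et al. (2026) and Musat et al. (2026) study the competition between ICL and IWL through the training dynamics of particular models. Cagnetta and Christensen (2026) compare sample requirements in a solvable topic model. Singh et al. (2025) also observe a strategy that combines in-weight knowledge with the labels present in the context. Wies et al. (2023) and Liu et al. (2025) give statistical guarantees for pretraining on many tasks. The IW rate under a Zipf law is essentially the memorization rate of Hutter (2021), and we include it as a baseline.

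A prompt with two examples resembles a triplet in contrastive learning. Saunshi et al. (2019) and Li et al. (2026) prove generalization upper bounds with independently drawn negatives. Alon et al. (2024) treat arbitrary triplet distributions through VC dimension. Our power laws with $\lambda>0$ arise only when the same-class relation has infinite VC dimension. We are not aware of earlier matching learning curves for general families in this setting.

The upper bound adapts the counting potential of the halving algorithm (Littlestone, 1988) and the fingerprints of Kleitman and Winston (1982). It also uses leave-one-out arguments (Haussler et al., 1994) and stable compression (Bousquet et al., 2020). The lower bound uses a standard relation between entropy and guessing (Arikan, 1996).

## 2 Theoretical analysis

We first define the two learning problems, then state their minimax errors, and finally describe the learner. Proofs are in Appendix A.

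### 2.1 Setting

Let $\mathcal X$ be a countable input space and $\mathcal F$ a nonempty family of labellings $f:\mathcal X\to\mathbb N$. We make two assumptions throughout.

- **(A1)** Labels are arbitrary names: $\phi\circ f\in\mathcal F$ for every $f\in\mathcal F$ and every permutation $\phi$ of $\mathbb N$.
- **(A2)** The set system $\{f^{-1}(y):f\in\mathcal F,\ y\in\mathbb N\}$ has VC dimension at most $v$, where $1\le v<\infty$.

Assumption (A2) concerns one class at a time. It does not limit the number of classes.

**Data-generating process.** A *task* is a labelling $f\in\mathcal F$ together with a distribution $P$ on $\mathcal X$. Write $p_y=P(f^{-1}(y))$. Fix $\beta\ge1$ and $A\ge1$. We consider tasks whose labels of positive probability can be ranked so that
$$p_y\le A\,k^{-\beta}\quad\text{for the label }y\text{ of rank }k.$$
All other labels have rank $\infty$. For $\beta=1$ this is no restriction.

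A *relevant prompt* of length $L$ has a query $x\sim P$ and a context of $L$ labelled i.i.d. draws from $P$, conditioned to contain the label $f(x)$. An *irrelevant prompt* is conditioned not to contain it.

The training set consists of $N$ independent prompts of a fixed length $L_0\ge1$, together with the labels of their queries. Each is relevant with probability $p_{relevant}\in(0,1]$, independently of its query. If one label has probability one, all prompts are relevant.

**Predictors.** A learner knows $\mathcal F$ and may be randomized. An *IW predictor* sees a fresh query $x$ and must output $f(x)$.

An *IC predictor* sees a fresh relevant prompt of length $L$, whose labels have been renamed by an unknown permutation $\phi$. It must output $\phi(f(x))$. The choice $\phi=\mathrm{id}$ is the in-base distribution test of B. Chan et al. (2025), and their out-of-base distribution test is another choice of $\phi$.

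Let $R_{IW}(N)$ and $R_{IC}(N,L)$ be the minimax error probabilities: the infimum over learners of the supremum over tasks and, for $R_{IC}$, over $\phi$.

**Ambiguity.** Call a tuple of pairs $((x_1,u_1),\dots,(x_m,u_m))$ *separable* if some $f\in\mathcal F$ satisfies $f(x_i)=f(u_i)$ for all $i$, with these $m$ labels distinct. Define
$$\Pi(m)=\max_{x_1,\dots,x_m,\;u_1,\dots,u_m}\#\big\{\sigma\in S_m:\ ((x_{\sigma(i)},u_i))_{i\le m}\text{ is separable}\big\}$$
and
$$K(m)=\max\{1,\Pi(m)^{1/m}\}.$$
Then $1\le K(m)\le m$. Informally, $K(m)$ is the effective number of plausible partners of a query among examples from $m$ classes.

Logarithms are natural unless marked. Constants $c,C$, and those hidden by $\lesssim$, depend only on $\beta,A,L_0,p_{relevant}$.

### 2.2 The minimax test errors

Set
$$\Psi(N,L)=\max_{1\le m\le N^{1/\beta}}\ \min\{m,\ L\,m^{1-\beta}K(m)\}.$$

**Theorem 1.** *Assume (A1) and (A2). For every $\beta\ge1$ and all integers $N,L$ with $2\le L\le p_{relevant}N/6$,*
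$$\frac{c}{\log^3N}\cdot\frac{\Psi(N,L)}N\ \le\ R_{IC}(N,L)+\frac{L^{1/\beta}}N\ \le\ C\,v^2\log^8N\cdot\frac{\Psi(N,L)}N .$$
*The upper bound is attained by Algorithm 1, which uses neither $\beta$ nor $A$. The lower bound holds even when $\phi$ is known to be the identity.*

To read the formula, consider $m$ classes of probability about $m^{-\beta}$. Each can hide a region of mass about $1/N$ that training never reveals, so the query falls in such a region with probability about $m/N$. It then has about $K(m)$ plausible labels. A wrong one appears in the context with probability about $\min\{1,Lm^{-\beta}K(m)\}$. The theorem says that this obstruction, at its worst scale $m$, accounts for the error to the stated precision.

The IW curve does not involve $K$.

**Proposition 1.** *Assume (A1) and (A2), and suppose that $\mathcal F$ contains labellings with arbitrarily many nonempty classes. For $N\ge2$,*
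$$c\,N^{-(1-1/\beta)}\le R_{IW}(N)\le C\,v\log N\cdot N^{-(1-1/\beta)}.$$

Since $K(m)\le m$, Theorem 1 shows that for fixed $L$ the IC error is at most $\max\{N^{-1},N^{-2(1-1/\beta)}\}$, up to logarithmic factors. A relevant context therefore at least doubles the IW exponent, up to the cap of $1$. Structure in $\mathcal F$ gives a further gain.

**Corollary 1.** *Assume (A1), (A2) and $K(m)=m^{\lambda+o(1)}$ with $0<\lambda\le1$. Let $L\ge2$ satisfy $L=N^{\tau+o(1)}$ with $0\le\tau<1$. Then $R_{IC}(N,L)=N^{-\gamma+o(1)}$, where*
$$\gamma=\begin{cases}\max\left\{1-\dfrac1\beta,\ \ 2-\tau-\dfrac{1+\lambda}\beta\right\},&\beta\le1+\lambda,\\[3mm]\max\left\{1-\dfrac1\beta,\ \ 1-\dfrac{\tau}{\beta-\lambda}\right\},&\beta\ge1+\lambda.\end{cases}$$
*For fixed $L$ this is $\gamma=\min\{1,\,2-(1+\lambda)/\beta\}$. In general, $\gamma$ exceeds the IW exponent if and only if $\tau<1-\lambda/\beta$.*

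Below the cap, the exponent for fixed $L$ splits as
$$\gamma=2\Big(1-\frac1\beta\Big)+\frac{1-\lambda}{\beta}.$$
The first term comes from the class frequencies alone. The second measures how strongly the family constrains pairings. At $\beta=1$ the worst-case IW error stays bounded away from zero, while the IC error is $N^{-(1-\lambda)+o(1)}$.

These are worst-case errors, and the hardest task changes with $N$. They are compatible with the transience of ICL on a fixed task with finitely many classes.

### 2.3 Learning to combine in-context and in-weight prediction

The learner first fits an IW predictor $g\in\mathcal F$. It is accurate on common classes and may be useless on rare ones. When $g$ finds no match in the context, the learner falls back on short lists of plausible partners.

A *pool* consists of queries $x_1,\dots,x_n$, *anchors* $w_1,\dots,w_{2n}\in\mathcal X$, and an injective map $a:[n]\to[2n]$ such that $f(x_i)=f(w_{a(i)})=:y_i$. We call $i$ a *row* and $a(i)$ its *partner*. Put $\ell=2+\log_2n$.

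**Lemma 1.** *Fix a nonempty $W\subseteq[2n]$ and $m\ge1$. There is a rule that computes, for each row $i$, a list $\Lambda_i(W,m)\subseteq W$ from the points of the pool and $(a(j),y_j)_{j\ne i}$, with the following properties.*

1. *Every list has at most $4e|W|K(m)/m$ elements.*
2. *For each pool there is a set of at most $\ell(m-1)$ exceptional labels such that $a(i)\in\Lambda_i(W,m)$ whenever $a(i)\in W$ and $y_i$ is not exceptional.*

Thus a larger $m$ can shorten the lists at the price of more exceptions. Each exceptional class costs little, because $g$ errs on only a small mass of any single class. The learner applies the lemma at all dyadic scales, separately in each band of class frequencies.

---

**Algorithm 1: Matching with in-weight elimination**

*Input:* the training set, and a test prompt with query $x$. Let $n=\lfloor p_{relevant}N/6\rfloor$.

1. Keep the first $3n$ relevant training prompts and split them into three groups of $n$. If there are too few, answer arbitrarily.
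2. Choose any $g\in\mathcal F$ that labels the queries of the first group correctly.
3. Let $\Gamma$ be the set of context examples whose input $u$ satisfies $g(u)=g(x)$. If $\Gamma\ne\emptyset$, return its most frequent displayed label.
4. Form a pool. Its queries are $x$ and $n-1$ queries of the second group. Its anchors are the first relevant example of each of those $n-1$ prompts, the $L$ test context inputs, and $n-L+1$ queries of the third group. Order the queries and the anchors uniformly at random. Let $I$ be the row of $x$.
5. Sort the $g$-labels by decreasing frequency among the anchors, breaking ties by label. Let $W_b$ contain the anchors whose $g$-label has position in $[2^b,2^{b+1})$.
6. Compute $\Lambda_I(W_b,2^j)$ for all nonempty $W_b$ and all $1\le2^j\le n$. The *score* of an anchor is the size of the shortest list containing it, or $\infty$ if there is none.
7. Return the displayed label of the context example with the smallest score.

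Ties in steps 3 and 7 are broken by position in the context.

---

Bands of rare classes contain few anchors, so their lists are short. When $g$ finds no match, the rule therefore favours unfamiliar examples. This resembles the mutual exclusivity bias in word learning (Markman and Wachtel, 1988).

A gate need not capture this gain. Let $L=2$, and let $\mathcal H$ be a fixed family of *heads* $h:\mathcal X^3\to\{1,2\}$. Each head selects a context position from the query and the two context inputs. A *gated learner* uses the training set to choose a head $h\in\mathcal H$ and an arbitrary IW predictor $g$. On each prompt it outputs either $g(x)$ or the label selected by $h$, and it may choose between them in any way.

This is a hard-decision version of the model of B. Chan et al. (2025). Their explicit heads compare two Mahalanobis distances in $\mathbb R^d$. The comparison is a sign condition linear in the matrix, so the resulting family has VC dimension at most $d^2$.

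**Proposition 2.** *Let $\mathcal X$ be infinite, and let $\mathcal F$ contain all labellings whose classes have at most two points. Let $\mathcal H$ have VC dimension at most $D$, where $1\le D<\infty$. For all sufficiently large $N$, every gated learner has worst-case error at least*
$$c\,(D\log N)^{1-\beta}\,N^{-(1-1/\beta)}$$
*on relevant prompts of length $2$, even with $\phi=\mathrm{id}$. In contrast, $R_{IC}(N,2)=N^{-\min\{1,\,2-2/\beta\}+o(1)}$.*

## 3 Examples

For a countable graph $G$, let $\mathcal F_G$ contain the labellings of its vertices in which each nonempty class is a single vertex or an edge. An edge joins two inputs that could be views of the same object. This family satisfies (A1) and (A2) with $v=2$.

**Proposition 3.**

1. *Let $\mathcal X\subset\mathbb R^d$. Suppose that the classes of each labelling are cut out by pairwise disjoint unit balls, with each remaining point in a class of its own. Then (A2) holds with $v=d+1$, and $K(m)\le4^d$.*
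2. *If $G$ is the infinite complete graph, then $K(m)=(m!)^{1/m}=\Theta(m)$.*
3. *If $G$ is the incidence graph of points and lines in $\mathbb Q^2$, then $K(m)=\Theta(m^{1/3})$.*
4. *For every $\lambda\in(0,1)$ there is a graph $G$ with $K(m)=\Theta(m^\lambda)$.*

Take $\beta=1$ and fixed $L$. Separated clusters in fixed dimension then have IC error at most $N^{-1+o(1)}$, however many clusters there are. Arbitrary pairs have constant error, and points and lines have error $N^{-2/3+o(1)}$. Every exponent between $0$ and $1$ occurs.

If the same-class relations of $\mathcal F$, viewed as subsets of $\mathcal X^2$, have finite VC dimension, then Sauer's lemma bounds $\Pi(m)$ by a polynomial, and $K(m)\to1$. Examples 2–4 therefore lie outside the reach of that assumption.

## 4 Conclusion

For noise-free tasks under (A1), (A2) and a Zipf bound, we determined the minimax cost of learning to use a relevant context, up to logarithmic factors and an additive $L^{1/\beta}/N$. The formula shows how the two factors proposed in earlier work, the tail of the class distribution and the learnability of the task, act together. It also shows that in-weight knowledge can improve in-context prediction in a way that selecting between an IW predictor and a simple head cannot.

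We have not optimized the logarithmic factors or the dependence on $v$. Label noise, training contexts that grow with $N$, and efficient learners remain open.

## Appendix A. Proofs and additional theoretical results

We use the following standard facts.

- **Chernoff bounds.** A binomial variable $Z$ with mean $\mu$ satisfies $\Pr(Z\le\mu/2)\le e^{-\mu/8}$, and $\Pr(Z\ge t)\le(e\mu/t)^t$ for $t\ge\mu$.
- **The $\varepsilon$-net theorem** (Blumer et al., 1989). Fix a set system of VC dimension at most $d\ge1$. With probability at least $1-1/n$, an i.i.d. sample of size $n\ge2$ meets every member of probability greater than $Cd\log n/n$.
- **Sauer's lemma.** A family of VC dimension at most $D$ has at most $(M+1)^D$ restrictions to $M$ points.
- **McDiarmid's inequality.** A function of independent variables with bounded differences $c_i$ falls at least $t$ below its mean with probability at most $\exp(-2t^2/\sum_ic_i^2)$.

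We also need three elementary observations. First, take any finite indexed collections of queries and anchors, and call a query–anchor pair of indices a *cell*. Averaging over permutations of the queries in a tuple gives
$$\text{fraction of $m$-tuples of cells that are separable}\ \le\ \frac{\Pi(m)}{m!}\le\Big(\frac{eK(m)}m\Big)^m.\tag{1}$$

Second, the Zipf bound gives
$$\sum_{y:\ \mathrm{rank}(y)\ge k}p_y\ \lesssim\ k^{1-\beta}.\tag{2}$$
For $\beta=1$ this holds because the sum is at most one.

Third, let $g\in\mathcal F$ agree with $f$ on $n\ge2$ i.i.d. inputs, and put $D_y=f^{-1}(y)\triangle g^{-1}(y)$. Symmetric differences of classes have VC dimension $O(v)$, and each $D_y$ misses the sample. Hence, with probability at least $1-1/n$,
$$P(D_y)\le\varepsilon_n:=Cv\log n/n\quad\text{for all }y.\tag{3}$$

### A.1 Proof of Lemma 1

Let $\rho=eK(m)/m$. We describe a procedure that can be run with any set of *known* rows, meaning rows whose partner and label are supplied. It works in stages, starting with the active set $Q=[n]$.

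In a stage, the cells are $Q\times W$, and $\Omega=|Q||W|$. For a tuple $T$ of at most $m$ cells, let $\nu(T)$ be the number of separable $m$-tuples of cells that begin with $T$. For $|T|<m$ define
$$B(T)=\Big\{z\in Q\times W:\ \nu(T,z)>\frac{\nu(T)}{2\rho\Omega}\Big\}.$$
Since $\sum_z\nu(T,z)=\nu(T)$, we have $|B(T)|\le2\rho\Omega$.

Start with $T$ empty. Look for the smallest known row $j\in Q$ such that

- $a(j)\in W$,
- $y_j$ differs from the labels of the rows in $T$, and
- $(j,a(j))\notin B(T)$.

Append $(j,a(j))$ to $T$, and repeat until there is no such row.

The tuple $T$ is always separable, as witnessed by $f$. Each appended cell multiplies $\nu(T)$ by at most $1/(2\rho\Omega)$. If $T$ reached length $m$, then (1) would give
$$1=\nu(T)\le\frac{\nu(\emptyset)}{(2\rho\Omega)^m}\le2^{-m}.$$
So the loop stops with $|T|\le m-1$.

At least half of the rows in $Q$ have at most $4\rho|W|$ cells in $B(T)$. Give each such row the anchors of those cells as its list, and remove it from $Q$. After at most $\ell$ stages, every row has a list.

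Define $\Lambda_i(W,m)$ to be the list of row $i$ when all rows except $i$ are known. Property 1 holds by construction.

For property 2, run the procedure with all rows known, and call the labels of appended rows exceptional. There are at most $\ell(m-1)$ of them. If $y_i$ is not exceptional, row $i$ is never appended, so hiding it does not change the run. If also $a(i)\in W$, the stopping condition gives $(i,a(i))\in B(T)$ in the stage where row $i$ receives its list. ∎

### A.2 Proof of the upper bound in Theorem 1

Algorithm 1 only compares displayed labels for equality and copies one of them, so we may take $\phi=\mathrm{id}$. Step 1 fails with probability at most $e^{-p_{relevant}N/8}\lesssim1/n$. We condition on its success, and we form the pool even when step 3 returns an answer.

Note that $2\le L\le n$. Put
$$M=\lfloor n^{1/\beta}\rfloor,\qquad k_*=\lfloor L^{1/\beta}\rfloor\le M.$$
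Taking $m=k_*$ in the definition of $\Psi$ gives
$$L^{1/\beta}\le2k_*\le2\Psi.\tag{4}$$
We also have $Lk_*^{1-\beta}\lesssim k_*$ and $nM^{1-\beta}\lesssim M$, and $k\le nk^{1-\beta}$ for all $k\le M$.

**Step 1: a planted context.** Given the query label $y$, a *planted* context consists of one draw from class $y$ and $L-1$ independent draws from $P$, in random order. Let $Z$ count the context examples of class $y$, and let
$$\pi=1-(1-p_y)^L\ge\frac{Lp_y}{1+Lp_y}.$$
Relative to $P^L$, the relevant law has density $\mathbb 1\{Z\ge1\}/\pi$ and the planted law has density $Z/(Lp_y)$. Their ratio is at most $(1+Lp_y)/Z$.

If $Lp_y\le8\log n$, this ratio is at most $1+8\log n$. Otherwise it is at most $4$ unless $Z<Lp_y/2$, which has probability at most $2/n$ under the relevant law. Therefore
$$\text{error}\ \lesssim\ \log n\cdot(\text{planted error})+1/n.\tag{5}$$

From now on the context is planted. The pool then consists of $n$ i.i.d. same-class pairs and $n$ further i.i.d. anchors, which we call *extras*. All of these are independent of $g$. By exchangeability, given $g$ and the pool:

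- $I$ is uniform on $[n]$;
- the context consists of $a(I)$ and an independent uniform set $E$ of $L-1$ extras.

The bands and the lists do not depend on $E$.

**Step 2: a good event.** Let $\kappa=C_0v\log n$ with $C_0$ large. With probability $1-O(1/n)$, both of the following hold, with points counted with multiplicity.

- **(G1)** Each $D_y$ contains at most $\kappa$ of the $3n$ pool points.
- **(G2)** For each $k\le M$, at most $\kappa nk^{1-\beta}$ anchors have a true label of rank at least $k$.

For (G1), assume (3). The queries, the partners and the extras each form an i.i.d. sample from $P$. Since $\sum_yP(D_y)\le2$, the probability that some $D_y$ contains $t$ points of one such sample is at most
$$\sum_y\binom ntP(D_y)^t\le\frac2{\varepsilon_n}\Big(\frac{en\varepsilon_n}t\Big)^t.$$
This is $O(1/n)$ for $t=\lceil\kappa/3\rceil$. Claim (G2) follows from (2), the Chernoff bound and a union bound, because $nk^{1-\beta}\ge1$.

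Assume (G1) and (G2). An anchor whose $g$-label has rank at least $k$ either has a true label of rank at least $k$, or lies in $D_y$ for a label $y$ of smaller rank. For $k\le M$ there are thus at most $2\kappa nk^{1-\beta}$ such anchors. The $k-1$ most frequent $g$-labels cover at least as many anchors as any other $k-1$ labels. Hence
$$\#\{\text{anchors outside the }k-1\text{ most frequent }g\text{-labels}\}\le2\kappa nk^{1-\beta}\qquad(k\le M).\tag{6}$$

Call row $i$ *unresolved* if $g(x_i)\ne g(w_{a(i)})$. An unresolved row has one of its two points in $D_{y_i}$. It also has one of them in $D_y$ for $y=g(w_{a(i)})$. So each true label, and each $g$-label of a partner, accounts for at most $\kappa$ unresolved rows. By (G2), the total number of unresolved rows is at most $\kappa M+\kappa nM^{1-\beta}\lesssim\kappa M$.

With $k_b=\min\{2^b,M\}$, we conclude that
$$|W_b|\le2\kappa nk_b^{1-\beta},\qquad\#\{\text{unresolved }i:\ a(i)\in W_b\}\lesssim\kappa k_b.\tag{7}$$
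The next two steps bound the probability of an error together with the good event.

**Step 3: errors when $\Gamma\ne\emptyset$.** Write $y=g(x)$.

Suppose first that $f(x)\ne y$. Then $x\in D_y$, and an error requires $E$ to contain an anchor with $g$-label $y$. Let $n_y$ be the number of such anchors in the pool. By (G1) and (6), the probability is at most
$$\sum_y\frac\kappa n\min\Big\{1,\frac{Ln_y}n\Big\}\le\frac\kappa n\big(k_*+2\kappa Lk_*^{1-\beta}\big)\lesssim\frac{\kappa^2k_*}n.$$

Suppose next that $f(x)=y$. Every member of $\Gamma$ with a wrong label lies in $D_y$. There are two cases.

- If $p_y\ge8\kappa/L$, the context contains more than $2\kappa$ examples of class $y$, except with probability $e^{-\kappa/2}\le1/n$. By (G1), more than $\kappa$ of them lie in $\Gamma$, and they win the vote.
- By (2), the labels with $p_y<8\kappa/L$ have total probability at most $8\kappa k_*/L+Ck_*^{1-\beta}\lesssim\kappa k_*/L$. For such a query, an error requires $E$ to meet $D_y$. This has conditional probability at most $L\kappa/n$.

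By (4), all errors with $\Gamma\ne\emptyset$ contribute $O(\kappa^2\Psi/n)$.

**Step 4: errors when $\Gamma=\emptyset$.** Here row $I$ is unresolved. Each row has at most $\ell^2$ lists, so at most $\ell^2z$ anchors have score at most $z$. If the partner has score $z$, the conditional error probability is therefore at most $\min\{1,L\ell^2z/n\}$.

Take an unresolved row $i$ with $a(i)\in W_b$. Assign it to the pair $(b,m)$, where $m$ is the largest power of two such that $m\le k_b$ and $y_i$ is not exceptional for $(W_b,m)$. The value $m=1$ always qualifies.

At most $O(\ell\kappa m)$ rows are assigned to $(b,m)$. Indeed, if $2m\le k_b$, their labels are exceptional for $(W_b,2m)$, and each label accounts for at most $\kappa$ unresolved rows. If $2m>k_b$, the claim follows from (7).

By Lemma 1, (7) and $m\le k_b$, the partner of each such row has score at most
$$\frac{4e|W_b|K(m)}m\lesssim\kappa n\,m^{-\beta}K(m).$$
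Since $m\le M\le N^{1/\beta}$, the pair $(b,m)$ contributes at most a constant times
$$\frac{\ell\kappa m}n\min\{1,\ \ell^2\kappa Lm^{-\beta}K(m)\}\le\frac{\ell^3\kappa^2\,\Psi}n.$$

There are at most $\ell^2$ pairs $(b,m)$, so the planted error is $O(\ell^5\kappa^2\Psi/n)$. Together with (4) and (5), this proves the upper bound. ∎

### A.3 Proof of the lower bound in Theorem 1

All our hard tasks have two *background classes*, each supported on one point. The one of rank $2$ has probability $4^{-\beta}$. The non-background classes have total probability at most $1/2$, and the background class of rank $1$ takes the remainder. No label then has probability above $1-4^{-\beta}$. Consequently,
$$\text{each position of a training prompt has label }y\text{ with probability at most }4^\beta p_y.\tag{8}$$
For an irrelevant context, the probability is at most $p_y/(1-\max_zp_z)$. For a relevant context it is at most $2p_y$, because conditioning on the presence of a different label does not increase it.

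**Proposition 4.** *There is a constant $C_1$ such that the following holds under (A1). If $2\le L\le N$, $k\le N^{1/\beta}$ and $K(k)\ge C_1\log(ek)$, then, even with $\phi=\mathrm{id}$,*
$$R_{IC}(N,L)\ge\frac{c\,\min\{k,\ Lk^{1-\beta}K(k)\}}{N\log^3k}.$$

*Proof.* Write $K=K(k)$ and $m=k-2$. Since $K\le k$, a large $C_1$ forces $m$ to be large.

**The tasks.** Take queries and anchors that attain $\Pi(k)$. Keep the permutations that assign the most common ordered pair of queries to the last two anchors. After reindexing the queries, we obtain a set $\Sigma\subseteq S_m$ with $|\Sigma|\ge\Pi(k)/k^2$. Thus $|\Sigma|^{1/m}\ge K/2$.

By (A1), each $\sigma\in\Sigma$ has a labelling $f_\sigma\in\mathcal F$ with
$$f_\sigma(u_b)=b\quad(b\le m+2),\qquad f_\sigma(x_{\sigma(b)})=b\quad(b\le m).$$
The last two anchors carry the background classes. Each label $b\le m$ has probability $\eta=k^{-\beta}/2\ge1/(2N)$, so the Zipf bound holds. Of this probability, an amount
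$$\zeta=\frac1{C_2N\log m}\le\frac\eta2$$
is placed on $x_{\sigma(b)}$ and the rest on $u_b$, where $C_2$ is a large constant. Call draws of the first kind *revealing*.

Draw $\sigma$ uniformly from $\Sigma$. The labels of all examples, and the indicators of being revealing, are independent of $\sigma$. Let $\omega$ denote this information for the training set, and $\xi$ for the test context.

Let $\Pr_0$ be the law under which $\xi$ consists of $L$ unconditioned i.i.d. draws, independent of $\omega$. Put $\pi=1-(1-\eta)^L\le\min\{1,L\eta\}$. For $b\le m$,
$$\Pr(\omega,\xi,\ \text{the query is revealing with label }b)=\frac\zeta\pi\,\Pr{}_0(\omega,\xi)\,\mathbb 1\{b\text{ occurs in }\xi\}.\tag{9}$$

**What the learner knows.** Let $t=\lfloor m/\log m\rfloor$. Let $\mathcal E$ be the event that $\omega$ and $\xi$ together contain at most $t$ revealing draws, and that $\xi$ contains fewer than $L/2$.

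By (8), the two counts have $\Pr_0$-expectations at most $(4^\beta(L_0+1)N+L)m\zeta$ and $Lm\zeta$. For large $C_2$ these are at most $t/8$ and $L/8$. Markov's inequality gives $\Pr_0(\mathcal E)\ge1/2$.

On $\mathcal E$, take the labels of the revealing draws in $(\omega,\xi)$ and pad them uniformly at random to a set $U\subseteq[m]$ of size $t$. By symmetry, under $\Pr_0(\cdot\mid\mathcal E)$ the set $U$ is uniform and independent of $\sigma$. The training set and the test context are functions of $(\omega,\xi,\sigma|_U)$.

For $b\notin U$ and $i\notin\sigma(U)$, let
$$q_b(i)=\Pr\big(\sigma(b)=i\ \big|\ \sigma|_U\big).$$
This is a doubly stochastic matrix of order $r=m-t\ge m/2$. Sort the entries of each column $i$ in decreasing order, and let $J(b,i)\in[r]$ be the position of $b$.

**The Bayes error.** Fix $(\omega,\xi,U,\sigma|_U)$ and the query $x_i$. By (9), the labels $b\notin U$ that occur in $\xi$ have weights proportional to $q_b(i)$. The learner can name only one of them. Its error is therefore at least
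$$\frac\zeta\pi\,\mathbb E_0\Big[\mathbb 1_{\mathcal E}\sum_{b,i}q_b(i)\,\mathbb 1\{\xi\text{ contains }b\text{ and a label preceding }b\text{ in column }i\}\Big].$$

Condition on $\omega$, $U$, $\sigma$ and the revealing part of $\xi$. More than $L/2$ positions remain, and hence at least two. They are i.i.d., and each takes any given label in $[m]$ with probability at least $\eta/2$. Split them into two groups of at least $L/6$ positions.

The first group contains $b$ with probability at least $c\min\{1,L\eta\}\ge c\pi$. Independently, the second contains a label preceding $b$ with probability at least $c\min\{1,L\eta(J(b,i)-1)\}$. Hence
$$\text{error}\ \ge\ c\,\zeta m\ \mathbb E\min\{1,L\eta(J-1)\}.\tag{10}$$
In this expectation, $U$ and $\sigma$ are uniform and independent, $(b,i)$ is drawn with probability $q_b(i)/r$, and $J=J(b,i)$.

**The true label often has a late position.** Let $H_j$ be the conditional entropy of $\sigma(b)$ given $\sigma|_V$, averaged over all $j$-subsets $V$ of $[m]$ and all $b\notin V$. The sequence $H_j$ is nonincreasing and bounded by $\log m$. The chain rule, applied in a random order, gives
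$$\log|\Sigma|=\sum_{j=0}^{m-1}H_j\le t\log m+mH_t.$$
Thus $H_t\ge\log(K/2)-1$.

The average row entropy of $q$ equals its average column entropy, and its expectation is $H_t$. Apply Gibbs' inequality to each column, against the distribution proportional to $1/J(b,i)$. This yields
$$H_t\le\mathbb E\log J+\log(1+\log m).$$
Hence $\mu:=\mathbb E\log J\ge\log\big(K/(2e\log(em))\big)$, and $\mu\ge2$ for large $C_1$.

Since $0\le\log J\le\log m$, the event $\log J\ge\mu-1$ has probability at least $1/\log m$. On this event $J\ge2$, so $J-1\ge J/2\ge cK/\log m$. Substituting in (10) gives
$$\text{error}\ \ge\ \frac{c\,m}{N\log^3m}\min\{1,L\eta K\},$$
which is the claim. ∎

To finish the proof of Theorem 1, let $k$ attain the maximum defining $\Psi$. If $K(k)\ge C_1\log(ek)$, apply Proposition 4. Otherwise
$$\Psi\le K(k)\min\{k,Lk^{1-\beta}\}\le C_1\log(eN)\,L^{1/\beta},$$
and the term $L^{1/\beta}/N$ alone gives the lower bound. ∎

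### A.4 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Choose $g\in\mathcal F$ consistent with the $N$ training queries. By (2) and (3), its expected error is at most $k\varepsilon_N+Ck^{1-\beta}+1/N$ for every $k\ge1$. Taking $k=\lfloor N^{1/\beta}\rfloor$ gives the upper bound.

For the lower bound, take one point from each of $m+2$ classes of some labelling. Two of them carry the background classes, and each of the others has probability $\eta=(m+2)^{-\beta}/2$. Choose $m=\lceil CN^{1/\beta}\rceil$ with $C$ large enough that $4^\beta(L_0+1)N\eta\le1/16$.

Give each of these $m$ classes a label drawn independently and uniformly from its own set of $16$ names. By (8), the class appears in training with probability at most $1/16$. If it does not appear, its label is guessed with probability at most $1/16$. The error is at least $\frac78m\eta\ge cN^{1/\beta-1}$. ∎

*Proof of Corollary 1.* Writing $m=N^s$ gives $\Psi=N^{\psi+o(1)}$, where
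$$\psi=\max_{0\le s\le1/\beta}\min\{s,\ \tau+(1+\lambda-\beta)s\}.$$
If $\beta\le1+\lambda$, both terms are nondecreasing in $s$, so the maximum is at $s=1/\beta$. Otherwise it is at $s=\min\{1/\beta,\ \tau/(\beta-\lambda)\}$. In both cases $1-\psi$ equals the stated $\gamma$.

If $\tau>0$ or $\beta<1+\lambda$, a value of $s$ slightly above $\tau/\beta$ shows that $\psi>\tau/\beta$. The additive term in Theorem 1 is then negligible.

In the remaining case $\psi=0$, and Theorem 1 gives the upper bound. Since $\lambda>0$, some fixed $k$ satisfies the hypothesis of Proposition 4, which gives $R_{IC}=\Omega(1/N)$.

Comparing the two terms in each maximum proves the last assertion. ∎

### A.5 Proof of Proposition 2

The family has $\Pi(m)=m!$, so the value of $R_{IC}$ follows from Corollary 1 with $\lambda=1$.

Let $m=\lceil CN^{1/\beta}\rceil$ and $m_0=\lceil C'D\log N\rceil$. For large $N$ we have $m_0\le m$. Fix distinct queries $x_1,\dots,x_m$, two background points, and a set $V$ of $16m^2$ further points. Draw $u_1,\dots,u_m,u'_1,\dots,u'_{m_0}$ independently and uniformly from $V$.

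Consider the $2mm_0$ prompts with query $x_b$ and context inputs $u_b,u'_j$ in either order. For a fixed head, let $S$ be the fraction of these prompts on which it selects the position of $u'_j$. Since $u_b$ and $u'_j$ are exchangeable, $\mathbb ES=1/2$.

Changing one $u_b$ changes $S$ by at most $1/m$, and changing one $u'_j$ changes it by at most $1/m_0$. McDiarmid's inequality gives $\Pr(S\le1/4)\le e^{-m_0/16}$.

By Sauer's lemma, $\mathcal H$ has at most $(m|V|^2+1)^D$ restrictions to the possible triples. The sampled points are distinct with probability at least $7/8$. For large $C'$ we can therefore fix distinct points such that $S>1/4$ for every $h\in\mathcal H$.

Besides the background classes, define the following classes.

- Each $\{u'_j\}$ has probability $\eta_0=(m_0+2)^{-\beta}/4$.
- Each $\{x_b,u_b\}$ has probability $\eta=(m+m_0+2)^{-\beta}/4$, split equally between its two points.

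The Zipf bound holds. Name the latter classes at random as in the proof of Proposition 1. For large $C$, the expected fraction of indices $b$ with $g(x_b)$ correct is at most $1/8$.

Whichever head the learner chooses, both of its options are thus wrong on an expected fraction of at least $1/8$ of our $2mm_0$ prompts. Each of these prompts has probability at least $\eta\eta_0/8$. The error is at least
$$c\,(m\eta)(m_0\eta_0)\ge c\,N^{1/\beta-1}(D\log N)^{1-\beta}.\qquad∎$$

### A.6 Proof of Proposition 3

*Part 1.* Balls in $\mathbb R^d$, including single points, have VC dimension $d+1$.

Consider queries and anchors that admit a separable pairing. An anchor equal to some query is paired with that query in every separable pairing, so discard all such pairs. The remaining anchors lie in distinct, pairwise disjoint unit balls.

A query can be paired only with an anchor at distance at most $2$. The ball of such an anchor lies within distance $4$ of the query. Comparing volumes leaves at most $4^d$ choices for each query, so $\Pi(m)\le4^{dm}$.

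*Part 2.* On $2m$ distinct vertices, all $m!$ pairings are separable.

*Two bounds for graphs.* Let $e_G(t)$ be the largest number of edges spanned by $t$ vertices. An anchor can be paired only with itself or with a neighbour. The AM–GM inequality therefore gives
$$K(m)\le1+2e_G(2m)/m.\tag{11}$$

Conversely, suppose that $G$ has a bipartite subgraph with at most $n$ vertices on each side, $E$ edges and maximum degree at most $\Delta$. For $m\le E/(4\Delta)$, choosing edges one at a time gives at least $(E/2)^m$ ordered matchings of size $m$. All of them are separable, so (1) gives
$$K(m)\ge\frac{mE}{2en^2}.\tag{12}$$

*Part 3.* The theorem of Szemerédi and Trotter (1983) states that $t$ points and $t$ lines in the plane have $O(t^{4/3})$ incidences. With (11), this gives $K(m)=O(m^{1/3})$.

For the converse, use the standard grid construction with $k=\lceil(4m)^{1/3}\rceil$. Take the points $[k]\times[2k^2]$ and the lines with slope in $[k]$ and intercept in $[k^2]$. Then (12) applies with $n=2k^3$, $E=k^4$ and $\Delta=k$, and gives $K(m)=\Omega(m^{1/3})$.

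*Part 4.* Take a random bipartite graph with $n$ vertices on each side and edge probability $n^{\lambda-1}$. Put $C_\lambda=100/(1-\lambda)$, and for $1\le t\le2n$ put $z=t/(2n)$. The probability that some $t$ vertices span at least $C_\lambda t^{1+\lambda}$ edges is at most
$$\binom{2n}t\Big(\frac e{C_\lambda}\Big(\frac tn\Big)^{1-\lambda}\Big)^{C_\lambda t^{1+\lambda}}\le\Big(\frac ez\Big)^t\Big(\frac{z^{1-\lambda}}{10}\Big)^{C_\lambda t}\le(e\cdot10^{-100})^t.$$
The sum over $t$ is less than $1/2$. With probability tending to one, all degrees lie in $[n^\lambda/2,\,2n^\lambda]$.

For every large $n$, choose a graph with both properties, and let $G$ be the disjoint union of these graphs. Since $t^{1+\lambda}$ is superadditive, $e_G(t)\le C_\lambda t^{1+\lambda}$, and (11) gives $K(m)=O(m^\lambda)$. Applying (12) to the graph with $n=16m$ gives $K(m)=\Omega(m^\lambda)$. ∎
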